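# Every Kernel SVM Needs Exponentially Many Samples to Learn the Logistic Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The hinge loss converts surrogate regret into classification regret linearly, while the logistic loss does so only through a square root. This has raised the question whether piecewise linear losses give the best overall learning rates. We show that, for kernel methods, they can be exponentially worse. On the well-specified logistic model in the unit ball, logistic regression has excess misclassification error $O(m^{-1/4})$ from $m$ examples, in every dimension. We prove that in dimension at least $(\log m)^4$, the best worst-case rate of the standard support vector machine, over all kernels and all trade-off parameters, is exactly of order $1/\log m$. Choosing the trade-off parameter after seeing the data, even with knowledge of the distribution, gains at most a factor $\log\log m$. The lower bounds need no regularity of the kernel. They hold for every nonnegative convex Lipschitz margin loss that is affine and decreasing near the origin.

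## 1 Introduction

Most classification algorithms minimize a convex surrogate of the misclassification error. The two most familiar choices are the hinge loss of support vector machines (SVMs) (Cortes and Vapnik, 1995) and the logistic loss. Both are consistent over rich enough function classes, so they have to be compared by their rates.

Much of the existing theory favors the hinge loss. Zhang (2004) and Bartlett et al. (2006) bounded the excess misclassification error by the excess hinge risk, and by a multiple of the square root of the excess logistic risk. Rosasco et al. (2004) and Zhang et al. (2021) argued from upper bounds that the hinge loss is preferable. Ben-David et al. (2012) showed that it gives essentially the best guarantee among convex losses for agnostic linear prediction with a margin. Mahdavi et al. (2014) found that smoothing it speeds up the surrogate rate but weakens the conversion.

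Frongillo and Waggoner (2021) proved a linear conversion for all consistent polyhedral losses. They asked which surrogate leads to the best overall rate, and suggested that polyhedral losses may have the optimal dependence on the sample size. Cabannes and Vigogna (2023) asked whether nonsmooth losses are structurally inferior, and gave a setting in which they are not.

To show that one loss is worse than another, we need a lower bound on the error of the classifier itself, valid for whichever kernel suits that loss best. The closest result is due to Daniely et al. (2014), who proved lower bounds over all kernels for agnostic learning of halfspaces. Their bounds apply to all convex losses alike, so they do not separate losses. They also concern learners that are assumed to nearly minimize the population surrogate risk.

We answer the question for kernel methods on the logistic model, with an arbitrary input distribution on the unit ball of $\mathbb R^n$. For $n\ge(\log m)^4$ we prove
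$$
\inf_{K,\,C}\ \sup_{\rho}\ \mathbb E\,[\text{excess error of the SVM with kernel }K\text{ and parameter }C]\ \asymp\ \frac1{\log m}.
$$
Thus accuracy $\varepsilon$ in all dimensions costs the best SVM $\exp(\Theta(1/\varepsilon))$ examples, whereas logistic regression needs $O(\varepsilon^{-4})$. Moreover, for each kernel, a single distribution forces an error of order $1/(\log m\log\log m)$ along the entire regularization path. To our knowledge, this is the first separation of the two losses that holds for all kernels.

The proof exploits the freedom to reweight the inputs. Reweighting leaves the model and the Bayes rule unchanged, but it acts on the SVM as a set of example-dependent costs. We choose these costs so that a strongly regularized solution carries the value $1$ across the decision boundary, while a weakly regularized solution fits label noise.

Section 2 gives the setting. Section 3 constructs the hard distribution and proves the lower and upper bounds. Section 4 discusses their scope and their relation to earlier work, and Section 5 concludes.

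## 2 Background

We first fix the notation, then define the algorithms, and finally recall the rate of logistic regression.

### 2.1 Notations and Preliminaries

Let $X$ be the closed unit ball of $\mathbb R^n$. The sample $\mathbf z=(x_i,y_i)_{i=1}^m$ is drawn independently from a distribution $\rho$ on $X\times\{1,-1\}$. Write $f_\rho(x)=\mathbb E[y\mid x]$, let $\operatorname{sgn}(0)=1$, and let $f_c=\operatorname{sgn}f_\rho$ be the Bayes rule. If $\mathcal R$ denotes the misclassification error, the excess error of $F:X\to\mathbb R$ is
$$
\operatorname{ex}_\rho(F)=\mathcal R(\operatorname{sgn}F)-\mathcal R(f_c)=\int|f_\rho|\,\mathbf 1(\operatorname{sgn}F\ne f_c)\,d\rho_X. \tag{1}
$$
We write $u_+=\max(u,0)$ and $u_-=\max(-u,0)$, and $\pi$ denotes the projection of $\mathbb R$ onto $[-1,1]$.

**Definition 1.** The **logistic model** $\mathcal P_n$ consists of all $\rho$, with arbitrary marginal $\rho_X$, such that
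$$
\Pr(y=1\mid x)=\frac1{1+e^{-\langle\theta,x\rangle-\theta_0}}\qquad\text{for some }|\theta|\le1,\ |\theta_0|\le1 .
$$
Equivalently, $f_\rho(x)=\tanh\big((\langle\theta,x\rangle+\theta_0)/2\big)$.

A **kernel** is any symmetric positive semidefinite function $K$ on $X\times X$. It need not be bounded or continuous, and it may depend on $m$ and $n$. Its reproducing kernel Hilbert space is $\mathcal H_K$, and $K_x=K(x,\cdot)$.

### 2.2 Standard SVMs and Their Extensions

For a loss $\phi$, let $\mathcal E_{\mathbf z}(F)=\frac1m\sum_i\phi(y_iF(x_i))$ and $\mathcal E(F)=\mathbb E\,\phi(yF(x))$. We study the minimizers $F_{\mathbf z}=f_{\mathbf z}+b_{\mathbf z}$ of
$$
\min_{f\in\mathcal H_K,\ b\in\mathbb R}\ \mathcal E_{\mathbf z}(f+b)+\frac1{2C}\|f\|_K^2,\qquad C\in(0,\infty]. \tag{2}
$$
The standard SVM has $\phi(u)=(1-u)_+$.

**Definition 2.** A loss $\phi:\mathbb R\to[0,\infty)$ is **hinge-like** if it is convex and Lipschitz, and is affine with negative slope on a neighborhood of $0$.

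A convex margin loss is classification calibrated exactly when $\phi'(0)$ exists and is negative (Bartlett et al., 2006). Hence every nonnegative calibrated polyhedral margin loss is hinge-like. So is the differentiable loss of distance-weighted discrimination (Marron et al., 2007).

Rescaling $\phi$ or its argument only rescales $C$ and $F_{\mathbf z}$. We therefore assume that $\phi'(0)=-1$ and that $[-1,1]$ is the largest symmetric interval on which $\phi$ is affine. Then
$$
\phi(u)=\phi(0)-u+\vartheta(u), \tag{3}
$$
where $\vartheta\ge0$ is convex and Lipschitz, and $\vartheta(u)+\vartheta(-u)$ vanishes exactly on $[-1,1]$.

### 2.3 The Rate of Logistic Regression

Minimize the empirical logistic loss over the functions $\langle\theta,x\rangle+b$ with $|\theta|\le1$ and $b\in\mathbb R$. Under $\rho\in\mathcal P_n$ both labels have probability greater than $1/9$, so the minimizer has $|b|\le8$ except with exponentially small probability. The class contains the minimizer of the logistic risk over all functions. The Rademacher bound of Bartlett and Mendelson (2002) therefore gives excess logistic risk $O(m^{-1/2})$. The square-root comparison of Zhang (2004) then gives expected excess error $O(m^{-1/4})$, uniformly in $n$.

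## 3 The Optimal Rate over All Kernels

We first attach a critical scale and a set of design points to the kernel. Next we find two layers of points, on opposite sides of a hyperplane, that the kernel cannot cheaply separate. We then weight these points and analyze (2) on both sides of the critical scale.

Fix a hinge-like loss, a kernel $K$, and $n\ge(\log m)^4$. Let $\Lambda$ be a large integer constant and let $\Xi\in\{1,\lceil\log\log m\rceil\}$. Put
$$
D=\lceil\log_2m\rceil,\qquad \gamma=\frac1{\Lambda^2D},\qquad a=\frac{\gamma}{\Lambda^{13}\Xi},\qquad \delta=\frac a\Lambda,\qquad \iota=\Lambda^{-2},
$$
$$
k=\lceil ma^2\rceil,\qquad N=\Lambda^8\Xi k,\qquad M=\Lambda^4N .
$$
Constants in $O(\cdot)$ depend only on $\phi$, and in particular not on $\Lambda$. The symbol $o(\cdot)$ refers to $m\to\infty$ with $\Lambda$ fixed, uniformly in $K$ and $n$. We take first $\Lambda$ and then $m$ sufficiently large. Since $ma^2\to\infty$, we have
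$$
M\le2m\delta\gamma. \tag{4}
$$

### 3.1 A Design Adapted to the Kernel

Let $G=\{\pm n^{-1/2}\}^n\subset X$ and fix $w_*\in G$. Put $\Phi(x)=K_x-K_{w_*}$, and let $E$ be the finite-dimensional span of $\Phi(G)$. Every $F=f+b$ satisfies $F(x)-F(w_*)=\langle f,\Phi(x)\rangle$. Conversely, for $h\in E$, the function $\langle h,\Phi(\cdot)\rangle=h-h(w_*)$ is admissible in (2) with $f=h$.

For $\xi=(\xi_1,\dots,\xi_N)\in G^N$, let $S_\xi=\sum_i\Phi(\xi_i)\otimes\Phi(\xi_i)$, an operator on $E$. The next lemma is a regularized form of the exchange argument for determinant-optimal designs (Kiefer and Wolfowitz, 1960; Fedorov, 1972).

**Lemma 3.** There are $\tau\ge0$ and $\xi\in G^N$ such that $A=S_\xi+\tau I$ is invertible on $E$ and the following hold, where $L(x,x')=\langle\Phi(x),A^{-1}\Phi(x')\rangle$.

1. $L(x,x)\le1$ for all $x\in G$.
2. If $\tau>0$, then $L(\xi_i,\xi_i)\ge1/5$ for all $i$.
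3. If $\tau>0$, there are $\bar v_1,\dots,\bar v_k\in G$ and $h_1,\dots,h_k\in E$ with $\langle h_j,\Phi(\bar v_l)\rangle=\mathbf 1(j=l)$ and $\|h_j\|_K^2\le4/\tau$.

*Proof.* If $\dim E\le N/2$, put $\tau=0$. Otherwise consider the continuous function
$$
\tau\mapsto\max_{\xi'\in G^N}\operatorname{tr}\big(S_{\xi'}(S_{\xi'}+\tau I)^{-1}\big).
$$
It tends to $\min(N,\dim E)>N/2$ at zero and to $0$ at infinity. Choose $\tau>0$ at which it equals $N/2$, and let $S'=S_{\xi'}$ attain the maximum there.

In both cases, let $\xi$ maximize $\det(S_\xi+\tau I)$. The maximum is positive. Replacing $\xi_i$ by $x$ multiplies the determinant by $(1-L(\xi_i,\xi_i))(1+L(x,x))+L(x,\xi_i)^2$. Hence
$$
(1-L(\xi_i,\xi_i))(1+L(x,x))\le1\qquad\text{for all } i \text{ and } x. \tag{5}
$$
Since $\sum_iL(\xi_i,\xi_i)=\operatorname{tr}(S_\xi A^{-1})\le N/2$, some $L(\xi_i,\xi_i)$ is at most $1/2$. This gives part 1.

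Suppose $\tau>0$. By monotonicity,
$$
\frac N2\le\operatorname{tr}\big((S_\xi+S')(S_\xi+S'+\tau I)^{-1}\big)\le\operatorname{tr}\big((S_\xi+S')A^{-1}\big)\le2N\max_xL(x,x).
$$
So $L(x,x)\ge1/4$ for some $x$, and (5) gives part 2.

For part 3, choose $\bar v_1,\dots,\bar v_k$ to maximize the Gram determinant of their features. Let $r_j$ be the distance from $\Phi(\bar v_j)$ to the span of the other $k-1$ features. By maximality, every $\Phi(x)$ is within $r_j$ of that span. Thus the eigenvalues of $S'$ other than the largest $k-1$ sum to at most $Nr_j^2$, and $N/2\le k+Nr_j^2/\tau$. As $k\le N/4$, we get $r_j^2\ge\tau/4$. The dual basis has $\|h_j\|_K=1/r_j$. ∎

Expanding $\Phi(x)=AA^{-1}\Phi(x)$ gives, for every $F=f+b$ and $x\in G$,
$$
F(x)-F(w_*)=\sum_iL(x,\xi_i)\big(F(\xi_i)-F(w_*)\big)+\tau\langle f,A^{-1}\Phi(x)\rangle. \tag{6}
$$
The same expansion shows that
$$
\Psi(x)=\big((L(x,\xi_i))_{i\le N},\ \sqrt\tau A^{-1}\Phi(x)\big)\quad\text{satisfies}\quad\|\Psi(x)\|^2=L(x,x)\le1. \tag{7}
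$$
If $\tau>0$, then (7) and part 2 show that no point occurs more than five times in $\xi$.

### 3.2 Two Layers That the Kernel Cannot Separate

The next lemma follows Daniely et al. (2014) in combining a derivative bound for polynomials with an average over a hidden direction. Maurey's sampling argument (Pisier, 1981) then reduces the number of points.

**Lemma 4.** There are $\theta\in G$, points $w_i^+,w_i^-,w_i^0\in G$ and reals $\beta_i$, for $1\le i\le M$, with the following properties.

1. $|\langle\theta,w_i^\pm\rangle\mp\gamma|\le\delta/2$ for all $i\le M$, and $|\langle\theta,\xi_i\rangle|\le\delta/2$ for all $i\le N$.
2. $\sum_i|\beta_i|\le5\Lambda^{-2}$.
3. The functional $\nu(h)=\frac1M\sum_ih(w_i^-)-\frac1M\sum_ih(w_i^+)+\sum_i\beta_ih(w_i^0)$ satisfies $\|\nu(\Psi)\|\le4/\sqrt M$.

*Proof.* For a polynomial $q$ of degree at most $D$, Bernstein's inequality states that $|q'(s)|\le D(1/4-s^2)^{-1/2}\max_{[-1/2,1/2]}|q|$. Hence $|q(\gamma)-q(-\gamma)|\le5\gamma D\max_{[-1/2,1/2]}|q|$. By the Hahn–Banach theorem, there is a signed measure $\beta$ on $[-1/2,1/2]$, of total variation $\|\beta\|\le5\Lambda^{-2}$, such that
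$$
\psi(q)=q(-\gamma)-q(\gamma)+\int q\,d\beta
$$
vanishes on these polynomials. Consequently $|\psi(s^j)|\le3\cdot2^{-D}\le3/m$ for every $j\ge0$.

Let $\theta$ be uniform on $G$. Let $\mu_{\theta,s}$ be the product measure on $G$ under which each coordinate agrees with that of $\theta$ with probability $(1+s)/2$. Expand $\Psi=\sum_J\widehat\Psi(J)\chi_J$ in Walsh characters. Since $\int\chi_J\,d\mu_{\theta,s}=s^{|J|}\chi_J(\theta)$, Parseval's identity and (7) give
$$
\mathbb E_\theta\Big\|\psi\Big(s\mapsto\int\Psi\,d\mu_{\theta,s}\Big)\Big\|^2=\sum_J\|\widehat\Psi(J)\|^2\,\psi(s^{|J|})^2\le\frac9{m^2}.
$$

Given $\theta$, make the following independent draws. Draw $w_i^\pm$ from $\mu_{\theta,\pm\gamma}$. Draw $s_i$ from $|\beta|/\|\beta\|$ and $w_i^0$ from $\mu_{\theta,s_i}$, and put $\beta_i=\frac{\|\beta\|}M\frac{d\beta}{d|\beta|}(s_i)$. Conditionally on $\theta$, the mean of $\nu(\Psi)$ is the vector in the last display, and its variance is at most $3/M$. So $\mathbb E\|\nu(\Psi)\|^2\le4/M$, and part 3 holds with probability at least $3/4$. By Hoeffding's inequality, part 1 fails with probability at most $6Me^{-n\delta^2/8}=o(1)$. Part 2 always holds. ∎

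We next select design points that interact weakly with each other and with most points of the two layers.

Suppose $\tau>0$. Draw a uniformly random set $U$ of $4k$ points from the distinct points of $\xi$, of which there are at least $N/5$. Call $x\in G$ **good** if
$$
\sum_{v\in U\setminus\{x\}}L(x,v)^2\le\frac1{\Lambda^6\Xi}. \tag{8}
$$
By (7), the left side has expectation at most $20k/N$, also conditionally on $x\in U$. So $x$ fails to be good with probability at most $20\Lambda^{-2}$. By Markov's inequality we can fix $U$ so that the fraction of points that are not good is at most $60\Lambda^{-2}$, both in $U$ and in the list of the $2M$ points $w_i^\pm$.

Arrange $2k$ good points of $U$ in $k$ pairs. Order each pair by an independent fair coin, and call the result $(v_j,v_j')$. This ordering will be fixed at the end of the proof. If $\tau=0$, call every point good and put $v_j=\xi_1$ for all $j\le k$.

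From now on, a **cell** is an index $j$ with a location $w_j\in G$. Different cells may share a location. Let $P$ contain one cell for each good $w_i^+$, let $Q$ contain one cell for each good $w_i^-$, and let $V$ consist of $k$ cells located at $v_1,\dots,v_k$. Then $|P|,|Q|\ge(1-O(\Lambda^{-2}))M$.

**Lemma 5.** There is a further set $T$ of at most $4M$ cells, with coefficients satisfying $\sum_{j\in T}|\omega_j|=O(\Lambda^{-2})$, such that every $F=f+b$ satisfies
$$
\Big|\frac1M\sum_{j\in Q}F(w_j)-\frac1M\sum_{j\in P}F(w_j)+\sum_{j\in T}\omega_jF(w_j)\Big|\le4\|f\|_K\sqrt{\frac\tau M}. \tag{9}
$$

*Proof.* Apply $\nu$ to (6), and put $c_i=\nu(L(\cdot,\xi_i))$. By Lemma 4,
$$
\Big|\nu(F)-\nu(1)F(w_*)-\sum_ic_i\big(F(\xi_i)-F(w_*)\big)\Big|\le4\|f\|_K\sqrt{\tau/M}.
$$
Also $\sum_i|c_i|\le4\sqrt{N/M}=4\Lambda^{-2}$ and $|\nu(1)|\le5\Lambda^{-2}$. Let $T$ collect the terms at $w_*$, at the $\xi_i$, at the $w_i^0$, and at those $w_i^\pm$ that are not good. ∎

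### 3.3 The Hard Distribution

**Definition 6.** The distribution $\rho$ draws a cell $j$ with probability
$$
p_j=\frac{\Lambda a}{\gamma M}\ \ (j\in P),\qquad p_j=\frac{\delta}{\gamma M}\ \ (j\in Q),\qquad p_j=\delta\Big(\Lambda^2|\omega_j|+\frac1M\Big)\ \ (j\in T).
$$
The remaining probability, which is at least $1/2$, is divided equally among the cells of $V$. The input is $w_j$, and the label follows the logistic model with parameters $(\theta,\theta_0)=(\theta,\delta)$.

If $\tau>0$, we also define a second distribution $\rho'$. For it, $P$, $Q$ and $T$ are empty, $V$ consists of $k$ equally likely cells at $\bar v_1,\dots,\bar v_k$, and the parameters are $(0,\delta)$.

Both distributions lie in $\mathcal P_n$. For both, $|f_\rho|\le1/2$ everywhere, and
$$
f_\rho\in[\gamma/3,\gamma]\text{ on }P,\qquad f_\rho\in[-\gamma,-\gamma/3]\text{ on }Q,\qquad f_\rho\in[\delta/5,\delta]\text{ on }V. \tag{10}
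$$

The cells of $P$ pull the solution to $1$, and those of $T$ control the small terms in (9). Errors will occur on $Q$ when $C$ is small and on $V$ when $C$ is large.

Let $\hat p_j^\pm$ be the fraction of the sample that falls in cell $j$ with label $\pm1$, and let $d_j=\hat p_j^+-\hat p_j^-$. We generate each label in a cell $j\in V$ by drawing a fair sign and then, with probability $f_\rho(w_j)$, overwriting it by $+1$. Let $d_j'$ be the sum of the fair signs in cell $j$, divided by $m$. Let $\sigma_j$ be the sign of $d_j'$, with ties broken by a fair coin. The $\sigma_j$ are independent fair signs, and they are independent of the ordering of the pairs. Put
$$
\Gamma=\sum_P(d_j)_-+\sum_Q|d_j|+\sum_V|d_j-d_j'|+\Lambda^{-2}\sum_P|d_j|+\Lambda^{-1}\sum_V|d_j|.
$$

**Lemma 7.** Under $\rho$ or $\rho'$, the following event $\mathcal A$ has probability $1-O(\Lambda^{-1/2})$.

1. $p_j/8\le\hat p_j^\pm\le p_j$ for all cells, and $|d_j|\le(\gamma+D^{-1/4})p_j$ for all $j\notin T$.
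2. $\Gamma\le a/\sqrt\Lambda$.
3. All but at most $M/\Lambda$ cells of $P$ have $d_j\ge\Lambda a/(6M)$.
4. At least $k/20$ cells of $V$ have $d_j'\le-a/(2k)$.

*Proof.* By (4), every cell has $mp_j\ge1/(2\gamma)=\Lambda^2D/2$, and every cell outside $T$ has $mp_j\ge D^2$. Each label has conditional probability in $[1/4,3/4]$, and there are at most $m$ cells. Bernstein's tail bound and a union bound give part 1 with probability $1-o(1)$.

The variable $d_j$ has mean $p_jf_\rho(w_j)$ and variance at most $p_j/m$. For $\mu>0$ we have $d_-\le(d-\mu)^2/(4\mu)$. Hence (4) and (10) give
$$
\mathbb E\sum_P(d_j)_-\le\frac{3M}{4m\gamma}\le\frac{3\delta}2,\qquad
\mathbb E\sum_P|d_j|\le\Lambda a+3\delta,\qquad
\mathbb E\sum_Q|d_j|\le\delta+\sqrt{\frac{M\delta}{m\gamma}}\le3\delta,
$$
$$
\mathbb E\sum_V|d_j-d_j'|\le2\delta,\qquad
\mathbb E\sum_V|d_j|\le\delta+\sqrt{k/m}\le3a.
$$
So $\mathbb E\Gamma=O(a/\Lambda)$, and Markov's inequality gives part 2.

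By Chebyshev's inequality, a cell of $P$ violates the inequality in part 3 with probability at most $36/(mp_j\gamma^2)\le72\Lambda^{-2}$. Markov's inequality gives part 3.

With probability $1-o(1)$, each cell of $V$ receives $n_j\ge m/(4k)$ examples. Given these counts, the $md_j'$ are independent sums of $n_j$ fair signs. Since $m/k\to\infty$, the central limit theorem shows that each is at most $-\sqrt{n_j}$ with probability at least $1/10$. Also $\sqrt{n_j}/m\ge a/(2k)$. As $k\to\infty$, part 4 follows from Hoeffding's inequality. ∎

### 3.4 Error Analysis of the SVM

The contribution of cell $j$ to the empirical error is $\ell_j(F(w_j))$, where $\ell_j(u)=\hat p_j^+\phi(u)+\hat p_j^-\phi(-u)$. Define
$$
\Delta_j(u)=\begin{cases}\ell_j(u)-(\hat p_j^++\hat p_j^-)\phi(0)+(1+\iota)|d_j|,&j\notin T,\\ \ell_j(u),&j\in T,\end{cases}
\qquad\Delta(F)=\sum_j\Delta_j(F(w_j)).
$$
The difference $\Delta(F)-\mathcal E_{\mathbf z}(F)$ does not depend on $F$. So $F_{\mathbf z}$ minimizes $\Delta(F)+\|f\|_K^2/(2C)$.

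**Lemma 8.** There is $c_\Lambda>0$, depending only on $\Lambda$ and $\phi$, such that on $\mathcal A$, for all $u\in\mathbb R$ and $j\notin T$,
$$
\Delta_j(u)\ge|d_j|-d_j\pi(u)+c_\Lambda p_j(|u|-1-\iota)_+, \tag{11}
$$
$$
\Delta_j(u)\le|d_j|-d_j\pi(u)+\iota|d_j|+O\big(p_j(|u|-1)_+\big). \tag{12}
$$
For $j\in T$,
$$
p_j|u|/8\le\Delta_j(u)\le O\big(p_j(1+|u|)\big). \tag{13}
$$
In particular, every $\Delta_j$ is nonnegative.

*Proof.* For $j\notin T$, (3) gives
$$
\Delta_j(u)=|d_j|-d_j\pi(u)+\big[\iota|d_j|-d_j(u-\pi(u))\big]+\hat p_j^+\vartheta(u)+\hat p_j^-\vartheta(-u).
$$
This implies (12). The bracket is at least $-|d_j|(|u|-1-\iota)_+$. By convexity, $\vartheta(u)+\vartheta(-u)\ge16c_\Lambda(|u|-1-\iota)_+$ for some $c_\Lambda>0$. Since $\hat p_j^\pm\ge p_j/8$ and $|d_j|=o(p_j)$, we obtain (11). Finally, (13) follows from $\phi\ge0$, $\phi(-|u|)\ge|u|$, and the Lipschitz property. ∎

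The two regimes are separated at $C\tau=N/a$. When $\tau=0$ we set $C\tau=0$, even for $C=\infty$.

**Lemma 9.** Under $\rho$, on $\mathcal A$, every solution of (2) with $C\tau\le N/a$ has $\operatorname{ex}_\rho(F_{\mathbf z})\ge\delta/6$.

*Proof.* The constant function $1$ has no penalty. Comparing with it, and using (12) and (13),
$$
\Delta(F_{\mathbf z})+\frac{\|f_{\mathbf z}\|_K^2}{2C}\le\Delta(1)=O(\Lambda\Gamma+\delta)=O(\sqrt\Lambda\,a).
$$
We now estimate each term of (9). The right side is zero if $\tau=0$. Otherwise it is $O(\Lambda^{1/4}\sqrt{aC\tau/M})=O(\Lambda^{-7/4})$. By (13),
$$
\sum_T|\omega_j||F_{\mathbf z}(w_j)|\le\frac{8\Delta(F_{\mathbf z})}{\delta\Lambda^2}=O(\Lambda^{-1/2}).
$$
By (11), and because $p_j\ge\delta/(\gamma M)$ on $P\cup Q$,
$$
\frac1M\sum_{P\cup Q}(|F_{\mathbf z}(w_j)|-1)_+\le2\iota+\frac{\gamma\Delta(F_{\mathbf z})}{c_\Lambda\delta}=2\iota+o(1).
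$$
By (11) and part 3 of Lemma 7,
$$
\frac1M\sum_P\big(1-\pi(F_{\mathbf z}(w_j))\big)\le\frac2\Lambda+\frac{6\Delta(F_{\mathbf z})}{\Lambda a}=O(\Lambda^{-1/2}).
$$
Substituting these estimates in (9) gives
$$
\frac1M\sum_Q\pi(F_{\mathbf z}(w_j))\ge1-O(\Lambda^{-1/2})\ge\frac12 .
$$
So $F_{\mathbf z}$ is positive on at least $M/2$ cells of $Q$. By (1) and (10), each contributes at least $\delta/(3M)$ to the excess error. ∎

For large $C$, we show that a small objective value forces errors, and then that such a value is attainable.

**Lemma 10.** Under $\rho$ or $\rho'$, on $\mathcal A$, every $F$ with $\Delta(F)\le a/100$ has excess error at least $\delta/400$.

*Proof.* By (11),
$$
\sum_V\big(|d_j'|-d_j'\pi(F(w_j))\big)\le\Delta(F)+2\Gamma\le a/80 .
$$
All terms are nonnegative. A cell with $d_j'\le-a/(2k)$ and $F(w_j)\ge0$ contributes at least $a/(2k)$, so there are at most $k/40$ such cells. By part 4 of Lemma 7, $F$ is negative on at least $k/40$ cells of $V$. Each contributes at least $\delta/(10k)$ to (1). ∎

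**Lemma 11.** Let $\tau>0$. Consider either $\rho'$, or $\rho$ with $\Xi=\lceil\log\log m\rceil$. With probability $1-O(\Lambda^{-1/2})$, simultaneously for all $C$ with $C\tau>N/a$, every solution of (2) has $\Delta(F_{\mathbf z})=O(a/\sqrt\Lambda)$.

*Proof.* It suffices to construct $g=f_g+b_g$, not depending on $C$, such that with the stated probability
$$
\Delta(g)+\frac{\tau a}{N}\|f_g\|_K^2=O(a/\sqrt\Lambda). \tag{14}
$$

For $\rho'$, take $g=\sum_j\sigma_j\langle h_j,\Phi(\cdot)\rangle$, with $h_j$ from Lemma 3. Then $g(\bar v_j)=\sigma_j$. Since
$$
|d_j|-d_j\sigma_j\le2|d_j-d_j'|, \tag{15}
$$
inequality (12) gives $\Delta(g)\le3\Gamma$ on $\mathcal A$. Also $\mathbb E\|f_g\|_K^2\le4k/\tau$. Markov's inequality gives (14).

For $\rho$, we divide the construction into three steps.

(1) *The function $g$.* For $v\in U$, let $e_v(x)=L(x,v)/L(v,v)$. Then $e_v(v)=1$ and $|e_v(x)|\le5|L(x,v)|$. Moreover, $e_v=\langle h,\Phi(\cdot)\rangle$ with $h=A^{-1}\Phi(v)/L(v,v)$, and (7) gives $\|h\|_K^2\le5/\tau$. Put
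$$
\zeta_j=(\sigma_j-1)e_{v_j}+e_{v_j'},\qquad g=\frac{1+\sum_{j=1}^k\zeta_j}{1+2\iota}.
$$
Because the signs and the orderings of the pairs are fair and independent, the $\zeta_j$ are independent and have mean zero. They also satisfy
$$
\zeta_j(x)^2\le200\big(L(x,v_j)^2+L(x,v_j')^2\big). \tag{16}
$$
It follows that $\mathbb E\|f_g\|_K^2=O(k/\tau)$ and, by (7), that $\mathbb E|g(x)|=O(1)$ for every $x\in G$.

(2) *Its values outside $T$.* For $j\in P\cup Q$, put $t_j=1$ and $Z_j=\sum_l\zeta_l(w_j)$. For $j\in V$, put $t_j=\sigma_j$ and $Z_j=\sum_{l\ne j}\zeta_l(v_j)$.

All these locations are good. Those of $P\cup Q$ lie outside $U$, by part 1 of Lemma 4. Thus (8), (16) and Hoeffding's inequality give
$$
\Pr(|Z_j|>\lambda)\le2\exp(-\lambda^2\Lambda^6\Xi/400),
$$
where for $j\in V$ we first condition on the ordering of the $j$-th pair. Put $W_j=(|Z_j|-\iota)_+$. Integrating the tail bound,
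$$
\mathbb EW_j=O\big(e^{-\Lambda^2\Xi/400}\big)=O\big((\log m)^{-2}\big)=o(\delta).
$$
This is the only place where $\Xi\ge\log\log m$ is needed.

For $j\in V$ we have $1+\zeta_j(v_j)=\sigma_j+e_{v_j'}(v_j)$, and $|e_{v_j'}(v_j)|\le5\Lambda^{-3}\le\iota$ by (8). So for every $j\notin T$, the numerator of $g(w_j)$ is within $2\iota+W_j$ of $t_j$. Therefore
$$
(|g(w_j)|-1)_+\le W_j,\qquad|g(w_j)-t_j|\le4\iota+W_j .
$$

(3) *Its objective value.* By (12), (13) and (15), on $\mathcal A$,
$$
\Delta(g)=O\Big(\Gamma+\sum_{j\notin T}p_jW_j+\sum_{j\in T}p_j(1+|g(w_j)|)\Big).
$$
Since $\sum_Tp_j=O(\delta)$, the two sums have expectation $O(\delta)=O(a/\Lambda)$. The second term of (14) has expectation $O(ak/N)=O(a/\Lambda)$. Markov's inequality gives (14). ∎

Combining the two regimes gives the main result.

**Theorem 12.** Let $\phi$ be hinge-like and let $0<\alpha<1$. There are $c>0$ and $m_0$, depending only on $\phi$ and $\alpha$, such that the following hold for all $m\ge m_0$, all $n\ge(\log m)^4$, and every kernel $K$.

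(i) For every $C\in(0,\infty]$ there is $\rho\in\mathcal P_n$ such that, with probability at least $1-\alpha$, every solution of (2) satisfies
$$
\operatorname{ex}_\rho(F_{\mathbf z})\ge\frac c{\log m}.
$$

(ii) There is $\rho\in\mathcal P_n$ such that, with probability at least $1-\alpha$, simultaneously for all $C\in(0,\infty]$, every solution of (2) satisfies
$$
\operatorname{ex}_\rho(F_{\mathbf z})\ge\frac c{\log m\,\log\log m}.
$$

*Proof.* Choose $\Lambda$ so large that the preceding lemmas apply, their failure probabilities sum to at most $\alpha$, and the bound of Lemma 11 is at most $a/100$. Recall that $\delta=1/(\Lambda^{16}\Xi D)$.

For (i), take $\Xi=1$. If $C\tau\le N/a$, use $\rho$ and Lemma 9. Otherwise use $\rho'$ and Lemmas 10 and 11.

For (ii), take $\Xi=\lceil\log\log m\rceil$ and use $\rho$. Lemma 9 covers all $C$ with $C\tau\le N/a$, and Lemmas 10 and 11 cover the others.

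In every case the excess error is at least $\delta/400$. The probability includes the random ordering of the pairs, so by averaging, some fixed ordering gives probability at least $1-\alpha$ over the sample. ∎

### 3.5 A Matching Upper Bound

The kernel and the polynomial approximation method below are those of Shalev-Shwartz et al. (2011); see also Birnbaum and Shalev-Shwartz (2012). We include the short argument to show that Theorem 12 has the correct order.

**Theorem 13.** Let $\phi$ be the hinge loss, $K(x,x')=(1-\langle x,x'\rangle/2)^{-1}$ and $C=\sqrt m$. Then $\mathbb E\operatorname{ex}_\rho(F_{\mathbf z})=O(1/\log m)$, uniformly in $n$ and $\rho\in\mathcal P_n$.

*Proof.* We first estimate the regularization error. The Fejér mean of order $r$ of $t\mapsto\operatorname{sgn}(\cos t)$ has the form $q(\cos t)$, where $q$ is a polynomial of degree at most $r$ and $|q|\le1$ on $[-1,1]$. The Fejér kernel has mass $O(1/(r\lambda))$ outside $[-\lambda,\lambda]$, and $|\cos t|$ is at most the distance from $t$ to the nearest jump. Hence
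$$
|s|\,|q(s)-\operatorname{sgn}s|=O(1/r)\qquad\text{on }[-1,1].
$$
Put $s(x)=(\langle\theta,x\rangle+\theta_0)/2$ and $g=q\circ s$. Since $|g|\le1$ and $|f_\rho|\le|s|$,
$$
\mathcal E(g)-\mathcal E(f_c)=\int|f_\rho|\,|g-f_c|\,d\rho_X=O(1/r).
$$
Write $g=\sum_jc_j\langle\theta,x\rangle^j$. The Bernstein–Walsh inequality gives $|q(z)|\le(|z|+\sqrt{|z|^2+1})^r\le4^r$ for complex $|z|\le3/2$. Parseval's identity on the circle of radius $2$ then gives $\sum_j4^jc_j^2\le16^r$. As $K=\sum_j2^{-j}\langle x,x'\rangle^j$, we have $\|g\|_K^2\le\sum_j2^jc_j^2\le16^r$. Choose $r=\lfloor\log m/(4\log16)\rfloor$, so that $\|g\|_K^2/C\le m^{-1/4}$.

We next estimate the sample error. Comparison with the zero function gives $\|f_{\mathbf z}\|_K\le\sqrt{2C}$. Since $K(x,x)\le2$, restricting the offset to $|b|\le1+2\sqrt C$ does not change the set of possible functions $\pi(f+b)$. Symmetrization and contraction (Bartlett and Mendelson, 2002) give
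$$
\mathbb E\big[\mathcal E(\pi(F_{\mathbf z}))-\mathcal E_{\mathbf z}(\pi(F_{\mathbf z}))\big]=O(\sqrt{C/m})=O(m^{-1/4}).
$$

Finally, $\mathcal E_{\mathbf z}(\pi(F_{\mathbf z}))\le\mathcal E_{\mathbf z}(g)+\|g\|_K^2/(2C)$, and $\operatorname{ex}_\rho(F_{\mathbf z})\le\mathcal E(\pi(F_{\mathbf z}))-\mathcal E(f_c)$ by Zhang (2004). Taking expectations completes the proof. ∎

**Corollary 14.** For the standard SVM, all large $m$, and all $n\ge(\log m)^4$,
$$
\inf_{K,\,C}\ \sup_{\rho\in\mathcal P_n}\mathbb E\operatorname{ex}_\rho(F_{\mathbf z})\asymp\frac1{\log m}.
$$

*Proof.* Combine Theorem 12(i), with $\alpha=1/2$, and Theorem 13. ∎

## 4 Discussions

We first describe the scope of the lower bound, and then compare it with earlier lower bounds and with surrogate regret bounds.

### 4.1 The Generality of the Lower Bound

Theorem 12(ii) covers cross-validation and every other rule for selecting $C$ in (2), including rules that know $\rho$. It also covers minimization under a constraint $\|f\|_K\le R$ with any data-dependent $R>0$, because a constrained minimizer solves (2) for some $C\in(0,\infty]$.

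There are three limits to the statement. The kernel is fixed before the sample is drawn. The offset is unpenalized, as in the standard SVM, and the proof uses this to make constant functions free. The marginal distribution is a worst-case one, and it depends on the kernel.

The repeated inputs in our construction have a specific role. Suppose we add a positive multiple of $\mathbf 1(x=x')$ to a kernel. On a sample with distinct inputs, the hard-margin SVM for the new kernel is the squared-hinge SVM for the old one. A kernel can therefore effectively change the loss, and a bound for all kernels must deal with this. The cells of $V$ do so.

### 4.2 Comparisons to Other Lower Bounds

Several ingredients have counterparts in Daniely et al. (2014): two layers of unequal weight, a polynomial derivative bound, a hidden direction, and auxiliary points that control the norm, which they obtain from John's lemma. Their Theorem 2.6 gives an approximation ratio $\Omega(1/(\gamma\operatorname{poly}\log m))$ for agnostic learning with margin $\gamma$, when $m=\exp(o(\gamma^{-2/7}))$.

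Our result differs in three ways.

- The model is well specified and is learned at a polynomial rate with another convex loss, so the bound separates losses.
- We make no assumption that the learner generalizes in surrogate risk. Lemma 3 gives one design that controls both underfitting and overfitting, which lets a single distribution defeat every $C$.
- The rate is sharp.

In fixed dimension, SVMs with tuned Gaussian kernels have polynomial rates under margin and noise conditions (Steinwart and Scovel, 2007; Hamm and Steinwart, 2021). Theorem 12 shows that, for the logistic model, no kernel gives a polynomial rate that is uniform in the dimension.

### 4.3 Comparisons to Surrogate Regret Bounds

Our result is compatible with the linear regret bound of Frongillo and Waggoner (2021). It shows that such a bound need not lead to a good overall rate. The population minimizer of the hinge risk is $f_c$ (Lin, 2002), which jumps at the decision boundary however regular $f_\rho$ is. The population minimizer of the logistic risk is affine in our model.

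Difficulty in approximating the jump does not by itself imply classification errors, since only the sign of $F_{\mathbf z}$ matters. Lemma 9 shows that suitable weights turn this difficulty into errors. The argument uses the flatness of the loss at the origin, so smoothing the corner of the hinge does not help as long as the loss stays affine near zero.

## 5 Conclusion

We have determined the best rate that a kernel SVM can attain on the high-dimensional logistic model. It is $1/\log m$, against $O(m^{-1/4})$ for logistic regression. The lower bound holds for every nonnegative calibrated polyhedral margin loss, so for kernel methods these losses do not always have the optimal dependence on the sample size.

It remains open whether the factor $\log\log m$ in Theorem 12(ii) can be removed, and whether the bound extends to machines without an offset or to kernels selected from a large family using the data.
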